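# A Short Proof of Completeness for the Bounded Degree SOS Plus SONC Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dressler and Wang that the B-SOS+SONC hierarchy converges to the global optimum for every certificate degree and every support set. No Positivstellensatz is assumed. One polynomial identity, applied to the objective and then to each variable, yields a feasible point whose objective value is at most the limit of the hierarchy. The only analytic ingredient is the existence of suprema in $\mathbb R$.

We also determine all first-order SONC-convex polynomials, which gives a direct proof of first-level exactness for this class.

## 1. Introduction

Minimizing a polynomial subject to polynomial inequalities is a central task in global optimization. For $f,g_1,\dots,g_m\in\mathbb R[\mathbf x]=\mathbb R[x_1,\dots,x_n]$, the quantity of interest is

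$$
f_K^\star=\inf_{\mathbf x\in K}f(\mathbf x),\qquad K=\{\mathbf x\in\mathbb R^n: g_1(\mathbf x)\ge0,\dots,g_m(\mathbf x)\ge 0\}.
$$

The *bounded degree SOS (B-SOS) hierarchy* [Las13, LTY17] certifies lower bounds on $f_K^\star$ using products of the $g_j$ and $1-g_j$, together with a *sum of squares (SOS)* of fixed degree. Dressler and Wang [DW26] additionally allow a *sum of nonnegative circuit polynomials (SONC)*. Their main convergence result [DW26, Theorem 3.2] states that this *B-SOS+SONC hierarchy* is complete. They deduce it from Krivine's Positivstellensatz [Kri64], which carries the whole difficulty. A self-contained proof must therefore be compared with the proofs of Krivine's theorem. Those known to us follow three main routes.

The *algebraic* route goes back to Becker and Schwartz [BS83]; see [Mar08, Chapter 5]. Zorn's lemma gives a maximal proper module over a semiring. One shows that this module defines a real-valued map through Dedekind cuts, and that the map is a ring homomorphism. This leads to a certificate with a denominator, which a separate descent argument removes.

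The *functional analytic* route [BSS12] combines a separation theorem, compactness of the state space, the Krein–Milman theorem, and a proof that pure states are multiplicative. Alternatively, one can reduce to the Positivstellensatz for quadratic modules [SS22].

The *constructive* route [BW01, Sch02] is particularly short in Averkov's version [Ave13, Lemma 5]. It introduces new variables for the constraints, adds a penalty term whose weight is found by compactness, homogenizes, and applies Pólya's theorem. Pólya's theorem in turn requires a coefficient computation and a uniform convergence argument. A related lifting gives degree bounds [HVZ26]. For a point-free constructive treatment of representation theorems, see [Coq05].

It is natural to ask how much of this machinery completeness requires. We show that the descent step of the algebraic route suffices on its own.

The paper makes two contributions. First, we prove completeness in full generality (Theorem 3.3). The key observation is that a polynomial can be set *equal* to its best certified lower bound without making the constraints inconsistent (Lemma 3.2). Doing so for $f,x_1,\dots,x_n$ in turn produces a point of $K$. No maximal object, separation, lifting, approximation, or compactness argument is needed. The identity behind the lemma is a variant of a classical one, and Remark 3.4 explains what is borrowed.

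Second, we reprove the other principal result of [DW26], first-level exactness under first-order SONC-convexity. An explicit description of this class (Theorem 4.1) replaces the closure properties of the SONC cone used there.

Section 2 fixes notation. Section 3 contains the entire proof of completeness. Section 4 treats SONC-convexity, and Section 5 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mathbb N^n_s=\{\alpha\in\mathbb N^n:|\alpha|\le s\}$, and we set $\sup\emptyset=-\infty$.

### 2.1. Nonnegativity certificates

A *circuit polynomial* is either a sum of monomial squares or a polynomial $\sum_{\alpha\in V}c_\alpha\mathbf x^\alpha+c_\beta\mathbf x^\beta$. In the second case, $V\subseteq2\mathbb N^n$ is affinely independent, $c_\alpha>0$ for $\alpha\in V$, and $\beta$ lies in the relative interior of $\operatorname{conv}(V)$. In particular, a circuit polynomial has at most one negative coefficient.

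Let $\Sigma_{n,2k}$ and $C_{n,2k}$ be the cones of SOS and SONC polynomials of degree at most $2k$. For a finite set $\mathcal A\subseteq\mathbb N^n$, let $(\Sigma+C)_{n,2k}(\mathcal A)$ consist of the elements of $\Sigma_{n,2k}+C_{n,2k}$ with support in $\mathcal A$. This cone contains $0$, and its elements are nonnegative on $\mathbb R^n$. Section 3 uses nothing else about it.

### 2.2. The bounded SOS+SONC relaxation

We work under the standing hypotheses of [DW26], including their normalization.

**Assumption A.** The set $K$ is nonempty and compact, $0\le g_j\le1$ on $K$ for all $j\in[m]$, and the polynomials $g_j$ and $1-g_j$ generate the $\mathbb R$-algebra $\mathbb R[\mathbf x]$.

Put

$$
w_{\mathbf{ab}}=\prod_{j=1}^m g_j^{a_j}(1-g_j)^{b_j},\qquad
L_d(\mathbf x,\lambda)=f-\sum_{(\mathbf a,\mathbf b)\in\mathbb N_d^{2m}}\lambda_{\mathbf{ab}}\,w_{\mathbf{ab}}.
$$

The *B-SOS+SONC relaxation* of order $d$ has the value

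$$
p^k_{d,\mathcal A}=\sup\{t\in\mathbb R:\ L_d(\mathbf x,\lambda)-t\in(\Sigma+C)_{n,2k}(\mathcal A)\text{ for some }\lambda\ge0\}.
$$

We write $p_d^k$ when $\mathcal A=\mathbb N^n_{2k}$. Replacing the cone by $\Sigma_{n,2k}$ gives the B-SOS value $q_d^k\le p_d^k$.

## 3. Completeness of the bounded SOS+SONC hierarchy

In this section, we prove two lemmas on semirings and deduce the main theorem.

### 3.1. Archimedean semirings

Call a set $T\subseteq\mathbb R[\mathbf x]$ *admissible* if

1. $T+T\subseteq T$, $\;T\cdot T\subseteq T$, and $T\cap\mathbb R=\mathbb R_{\ge0}$;
2. for every $h\in\mathbb R[\mathbf x]$ there is a real $R>0$ with $R+h\in T$ and $R-h\in T$.

In the usual terminology, $T$ is a proper Archimedean semiring containing $\mathbb R_{\geq0}$. The first lemma is standard.

**Lemma 3.1.** *The set $S$ of finite nonnegative linear combinations of the products $w_{\mathbf{ab}}$ is admissible.*

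*Proof.* The set $S$ is closed under sums and products and contains $\mathbb R_{\ge0}$. Its elements are nonnegative on $K\ne\emptyset$, so it contains no negative constant.

Every product $w=w_{\mathbf{ab}}$ satisfies $1-w\in S$. This follows by induction on the number of factors from

$$
1-vw=(1-v)+v(1-w),\qquad v\in\{g_j,\,1-g_j\}.
$$

By Assumption A, any polynomial is a real linear combination $h=\sum_w c_ww$ of such products. With $R=1+\sum_w|c_w|$ we get

$$
R\pm h=1+\sum_w|c_w|\bigl(1\pm\operatorname{sign}(c_w)\,w\bigr)\in S.\qquad\square
$$

The second lemma is the key step.

**Lemma 3.2 (Fixing a value).** *Let $T$ be admissible and $q\in\mathbb R[\mathbf x]$. Then $c=\sup\{t\in\mathbb R:q-t\in T\}$ is finite, $q-t\in T$ for all $t<c$, and*

$$
T'=T+(q-c)\,\mathbb R[\mathbf x]
$$

*is admissible.*

*Proof.* Choose $B>0$ with $B\pm q\in T$. Then $c\ge-B$. If $q-t\in T$, then $B-t=(B-q)+(q-t)\in T$, so $t\le B$. Thus $c$ is finite. Since $T+\mathbb R_{\ge0}\subseteq T$, we have $q-t\in T$ for all $t<c$.

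Being the sum of $T$ and an ideal, $T'$ contains $T$ and is closed under sums and products. It remains to show that $T'$ contains no negative constant. If it did, then after scaling

$$
-1=s+(q-c)h\qquad\text{for some }s\in T,\ h\in\mathbb R[\mathbf x].
$$

Choose $R>0$ with $R\pm h\in T$ and put $\delta=1/(3R)$. Then

$$
(q-c+\delta)(R+h)+\delta(R-h)+s\;=\;R(q-c)+2\delta R-1\;=\;R\,(q-c-\delta).\tag{3.1}
$$

The left side lies in $T$. Hence $q-(c+\delta)\in T$, contradicting the definition of $c$. $\square$

### 3.2. Convergence

**Theorem 3.3 (Complete Hierarchy).** *Let Assumption A hold. For every $k\in\mathbb N$ and every finite $\mathcal A\subseteq\mathbb N^n$, the sequence $(p^k_{d,\mathcal A})_{d\in\mathbb N}$ is nondecreasing and converges to $f_K^\star$.*

*Proof.* Padding $\lambda$ with zeros shows that the sequence is nondecreasing. If $(t,\lambda)$ is feasible, then $f\ge L_d(\cdot,\lambda)\ge t$ on $K$. Hence $p^k_{d,\mathcal A}\le f_K^\star$.

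Starting from $S$, apply Lemma 3.2 successively to $q=f,x_1,\dots,x_n$, each time using the admissible set just obtained. This gives real numbers $p,u_1,\dots,u_n$, where $p=\sup\{t:f-t\in S\}$, such that

$$
T=S+(f-p)\,\mathbb R[\mathbf x]+\sum_{i=1}^n(x_i-u_i)\,\mathbb R[\mathbf x]
$$

is admissible. The last sum consists of all polynomials vanishing at $\mathbf u=(u_1,\dots,u_n)$. So for every $h\in T$,

$$
h(\mathbf u)=h+\bigl(h(\mathbf u)-h\bigr)\in T\cap\mathbb R=\mathbb R_{\ge0}.
$$

Taking $h=g_j$ for each $j$ shows that $\mathbf u\in K$. Taking $h=p-f$ then gives $p\ge f(\mathbf u)\ge f_K^\star$.

Consequently, $f-t\in S$ for every $t<f_K^\star$. This means that $L_d(\mathbf x,\lambda)-t=0$ for some $d$ and some $\lambda\ge0$, so $p^k_{d,\mathcal A}\ge t$. The claim follows. $\square$

The proof also establishes the Positivstellensatz quoted in [DW26, Theorem 2.1]. Indeed, if $f>0$ on $K$, then $p\ge f(\mathbf u)>0$, and so $f\in S$.

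**Remark 3.4 (Relation to earlier proofs).** The closest earlier argument is the algebraic proof in [BS83] and [Mar08, Theorem 5.4.4]. Its final step improves a certificate for $a+r$ to one for $a+r-1/N$ through an identity of the form

$$
(N-v)(a+r)+(va-1)+rv=N\,(a+r-1/N).
$$

Identity (3.1) is a variant in which the multiplier $h$ is arbitrary. Multiplication by $R\pm h$ is also used to control the sum of a module and a principal ideal in [BSS12, Proposition 3.5]. Fixing one coordinate at a time mirrors the familiar construction of an extreme point by lexicographic minimization.

What we have not found in earlier work is the use of the descent to *construct the point* $\mathbf u$. This removes the longer part of the algebraic proof, namely the maximal module, the analysis of its order, and the verification that it defines a ring homomorphism.

## 4. SONC-convexity

We now turn to first-level exactness. Nothing in this section is needed for Theorem 3.3.

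### 4.1. First-order SONC-convexity

Following [DW26], a polynomial $f$ is *first-order SONC-convex* if

$$
D_f(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)-\nabla f(\mathbf y)^\top(\mathbf x-\mathbf y)
$$

is SONC. Recall that $f$ is convex exactly when $D_f\ge0$.

**Theorem 4.1.** *A polynomial $f$ is first-order SONC-convex if and only if*

$$
f=\ell+\sum_{i=1}^n\sum_{r\ge1}c_{ir}\,x_i^{2r}\qquad\text{with $\ell$ affine and all }c_{ir}\ge0.\tag{4.1}
$$

*Proof.* Sufficiency is the computation in [DW26, Example 4.4]. For $f$ as in (4.1), we have $D_f=\sum_{i,r}c_{ir}\varphi_r(x_i,y_i)$, where

$$
\varphi_r(x,y)=x^{2r}-2r\,xy^{2r-1}+(2r-1)y^{2r}.
$$

This is a circuit polynomial, and it is nonnegative because $x^{2r}$ is convex.

Conversely, write $D_f=\sum_lP_l$ with nonzero nonnegative circuit polynomials $P_l$. Since $D_f(\mathbf x,\mathbf x)=0$, each $P_l(\mathbf x,\mathbf x)$ is the zero polynomial. Give the monomial $\mathbf x^\beta\mathbf y^\gamma$ the *weight* $\beta+\gamma\in\mathbb N^n$. The polynomial $P_l$ has at most one negative term, and all its positive terms must cancel against that term when $\mathbf y=\mathbf x$. So all terms of $P_l$ have the same weight.

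Let $\tau=f_\alpha\mathbf x^\alpha$ be a nonzero term of $f$ with $|\alpha|\ge2$. The part of $D_f$ of weight $\alpha$ is $D_\tau$, which is therefore the sum of those $P_l$ that have weight $\alpha$. Thus $\tau$ is convex, and $\tau=D_\tau(\mathbf x,\mathbf 0)\ge0$.

If $\tau$ involved two or more variables, it would vanish on all coordinate axes. Their convex hull is $\mathbb R^n$, so convexity would give $\tau\le0$, and hence $\tau=0$. Therefore $\tau$ is a nonnegative monomial in one variable, that is, $\tau=c\,x_i^{2r}$ with $c>0$. $\square$

**Remark 4.2.** For $f$ as in (4.1), the Hessian form $\mathbf y^\top H_f(\mathbf x)\mathbf y$ is a sum of monomial squares, so it is both SOS and SONC. Hence first-order SONC-convexity implies both SOS-convexity and second-order SONC-convexity. The second implication answers a question left open in [DW26, Section 6].

### 4.2. First-level exactness

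The next statement contains [DW26, Theorem 4.15] and shows that the B-SOS relaxation is already exact under the same hypotheses.

**Theorem 4.3.** *Let Assumption A and Slater's condition hold, and let $f,-g_1,\dots,-g_m$ be first-order SONC-convex of degree at most $2k$. Then $q_1^k=p_1^k=f_K^\star$.*

*Proof.* As in [Las13, DW26], we use the Karush–Kuhn–Tucker theorem [Roc70, Section 28]. For a differentiable convex program satisfying Slater's condition, with minimizer $\mathbf u$, it provides $\mu_1,\dots,\mu_m\ge0$ such that

$$
h=f-f_K^\star-\sum_{j=1}^m\mu_jg_j\quad\text{satisfies}\quad h(\mathbf u)=0,\quad\nabla h(\mathbf u)=0.
$$

Here a minimizer exists because $K$ is nonempty and compact. By Theorem 4.1, $h$ has the form (4.1) with $r\le k$. Therefore

$$
h=D_h(\mathbf x,\mathbf u)=\sum_{i,r}c_{ir}\,\varphi_r(x_i,u_i).
$$

Each summand is a nonnegative univariate polynomial of degree at most $2k$, hence SOS. So $h\in\Sigma_{n,2k}$.

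Taking $\lambda_{\mathbf e_j\mathbf 0}=\mu_j$ and all other multipliers zero gives $L_1(\mathbf x,\lambda)-f_K^\star=h$. Thus $f_K^\star\le q_1^k\le p_1^k\le f_K^\star$. $\square$

## 5. Conclusion

Completeness of the B-SOS+SONC hierarchy follows from the Archimedean property and $n+1$ applications of identity (3.1). The same proof covers any certificate set that contains $0$ and consists of polynomials nonnegative on $K$. In particular, it covers the LP and B-SOS hierarchies.

Like the theorem it proves, the argument is qualitative. Degree bounds are available through the longer lifting method [HVZ26], and it would be interesting to know whether a truncated version of Lemma 3.2 can recover them.
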